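# A short proof that the x-and-y-axes travelling salesman problem is solvable in quadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Çela, Deineko and Woeginger proved that a shortest tour through $n$ cities on two perpendicular lines can be found in $O(n^2)$ time, with arithmetic on distances counted at unit cost. We give a short proof of this theorem. One exchange argument shows that the edges between the two lines fall into blocks of bounded size, which occur in the same order on both lines. A second exchange argument and standard Monge matrix searching then let a dynamic program sweep through the blocks in quadratic time.

**Keywords.** Euclidean travelling salesman problem; well-solvable case; dynamic programming; Monge matrix.

## 1 Introduction

The *travelling salesman problem* (TSP) asks for a shortest closed route through $n$ given cities. It is NP-hard even for points in the Euclidean plane (Papadimitriou [7]). Its tractable special cases are surveyed by Burkard et al. [2].

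Several of these cases confine the cities to a few curves. Cutler [4] and Rote [11] treat parallel lines, and Deineko, van Dal & Rote [5] treat a convex polygon with a segment inside. Rubinstein, Thomas & Wormald [12] obtain polynomial algorithms for fixed systems of smooth compact curves with well-behaved intersections.

In the *x-and-y-axes TSP* (XY-TSP), posed by Cutler, every city lies on one of the two coordinate axes. Çela, Deineko & Woeginger [3] settled it as follows. As usual, evaluating, adding, subtracting and comparing distances take unit time.

**Theorem 1.1** *An optimal tour for an instance of the XY-TSP with $n$ cities can be computed in $O(n^2)$ time.*

Their proof, the only earlier one we know of, builds on the idea from [12] that few tour edges leave any circle around the origin. It develops four structural results, each in its own section, and combines them in a dynamic program.

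**Contribution of this paper.** We prove Theorem 1.1 from a different starting point: we orient the tour and compare the edges leaving the x-axis with those entering it. This yields a decomposition into blocks (Section 3), whose shape is determined in Section 4. Each of these two sections modifies the tour once, and neither modification needs a case distinction. Section 5 gives the algorithm.

We quote two general results: optimal tours do not intersect themselves [6, 9], and row minima of Monge matrices can be found in linear time [1]. No result of [3] or [12] is assumed. Lemma 2.1 is, however, the inequality in Lemma 2.2 of [3], and Lemma 4.2 is a special case of Theorem 3.1 of [3]. We prove both directly. Recording the connections of a partial tour during a sweep is a standard technique [10], and Park [8] used matrix searching to speed up a dynamic program for the TSP. Our comparison with [3] rests on its text up to the beginning of Section 3, so there may be further overlap with its later sections.

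## 2 Preliminaries

We assume that $n\ge3$ and that the cities do not all lie on one axis, since the problem is trivial otherwise. The axes consist of two *horizontal* rays $E,W$ and two *vertical* rays $N,S$. A city at the origin is assigned to $E$. We number the cities $1,\dots,n$ so that their distances from the origin satisfy $r_1\le\dots\le r_n$, and we write $d(p,q)$ for the distance between $p$ and $q$.

In Sections 3 and 4 we fix an optimal tour $T$ and assume the following.

> **Property G.** $\quad 0<r_1<\dots<r_n$.

To justify this, replace each $r_p$ by $r_p+p\varepsilon$. There are finitely many tours, so for small $\varepsilon>0$ an optimal tour $T$ of the perturbed instance is optimal for the original one. Theorems 3.1 and 4.1 refer only to the numbers and rays of the cities. They therefore remain true for $T$ in the original instance, on which the algorithm is run.

A shortest tour through distinct points that are not all collinear is a simple polygon [6, 9]. Hence an edge of $T$ with both ends on one axis joins neighbouring cities of that axis.

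**Ports and gaps.** Give each city $p$ an *inner port* of *level* $p-1$ and an *outer port* of level $p$. Its two tour edges will be attached to these ports, one to each. We order all ports by the number of their city, with inner before outer. Levels are nondecreasing in this order.

For a ray $R$ and a level $t\in\{0,\dots,n\}$, let

- $R^-(t)$ be the last city $p\le t$ on $R$, or $0$ if there is none;
- $R^+(t)$ be the first city $p>t$ on $R$, or $n+1$ if there is none.

The *gap* $R(t)$ consists of the outer port of $R^-(t)$ and the inner port of $R^+(t)$, as far as these cities exist. It *occupies* the levels $R^-(t),\dots,R^+(t)-1$, which include the levels of its ports. An edge between the two ports of a gap is a *bridge*.

**Monge matrices.** A matrix $M$ is *Monge* if $M(a,b)+M(a',b')\le M(a,b')+M(a',b)$ whenever $a<a'$ and $b<b'$. This property is preserved by sums, and by adding a function of the row alone or of the column alone.

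**Lemma 2.1** *For $0\le u\le u'$ and $0\le v\le v'$,*
$$\sqrt{u^2+v^2}+\sqrt{u'^2+v'^2}\;\le\;\sqrt{u^2+v'^2}+\sqrt{u'^2+v^2}.$$
*The inequality is strict if $u<u'$ and $v<v'$.*

*Proof.* Squaring twice reduces it to $(u'^2-u^2)(v'^2-v^2)\ge0$. □

**Lemma 2.2** *Let $M$ be a Monge matrix indexed by $0,\dots,n$, with entries computable in constant time. Let $c_0,\dots,c_n\in\mathbb R\cup\{\infty\}$ and integers $\kappa_0\le\dots\le\kappa_n$ be given. Then the values $\min\{c_b+M(a,b):b\le\kappa_a\}$, for all $a$, can be found in $O(n)$ total time.*

*Proof.* Delete the columns with $c_b=\infty$. Add $c_b+L\max(0,b-\kappa_a)$ to entry $(a,b)$, where $L$ is a symbolic, arbitrarily large constant. The matrix stays Monge because $z\mapsto\max(0,z)$ is convex. The algorithm of [1] finds all row minima of a Monge matrix in time linear in the number of rows and columns. A minimum involving $L$ means that the required value is $\infty$. □

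## 3 The structure of optimal tours: blocks

Orient $T$. A *chord* is an edge of $T$ between a horizontal city $x$ and a vertical city $y$. Its *direction* is either horizontal-to-vertical or vertical-to-horizontal. List the chords by nondecreasing sum $x+y$ of their city numbers. Cut this list into maximal segments of chords with the same direction, and call these segments *blocks*.

We attach the edges of $T$ to ports as follows. An edge within a ray is a bridge. An edge through the origin takes the inner ports of its ends. The chords take the remaining ports, and if a city has two chords, the earlier one in the list takes the inner port. Thus every port of an unbridged gap carries a chord, except possibly in the innermost gap of a ray.

A *run* is a maximal path of bridges in $T$, possibly a single city. A block *uses* a gap if one of its chords has a port in that gap.

**Theorem 3.1**

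*(a) If chord $e$ lies in an earlier block than chord $e'$, then on each axis the port of $e$ precedes the port of $e'$.*

*(b) A block uses at most one gap on each ray.*

*Proof.* (a) Let $e$ and $e'$ have horizontal ends $x,x'$ and vertical ends $y,y'$. Suppose first that their directions are opposite. Replacing them by $[x,y']$ and $[x',y]$ then gives a tour, in which one of the two remaining paths is reversed. By Lemma 2.1 this tour would be shorter if $(x-x')(y-y')<0$. Since $x+y\le x'+y'$, we conclude that $x\le x'$ and $y\le y'$.

If the directions agree, the same inequalities follow by passing through a chord of the opposite direction between $e$ and $e'$ in the list. Finally, if $e$ and $e'$ share a city, then $e$ has its inner port.

(b) Suppose that a block has ports $\alpha<\beta$ in different gaps of one ray. Consider the run that starts at the outer end of the gap of $\alpha$. Its two end ports carry chords and lie weakly between $\alpha$ and $\beta$. By (a), both chords belong to the block. But $T$ enters the run along one of them and leaves along the other, so their directions differ, a contradiction. □

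## 4 The structure of optimal tours: boxes

The *box* of a block is $[h,i]\times[k,j]$, where $h$ and $i$ are the least and greatest levels of its horizontal ports, and $k$ and $j$ are those of its vertical ports. By Theorem 3.1(a), the box $[h',i']\times[k',j']$ of any later block satisfies $i\le h'$ and $j\le k'$.

A block is *plain* if some level in $[h,i]$ is occupied by all horizontal gaps that it uses, or some level in $[k,j]$ is occupied by all vertical gaps that it uses. By a *symmetry* we mean one of the eight renamings of the rays that keep opposite rays opposite. A symmetry that exchanges the axes also exchanges the two coordinates of a box.

**Theorem 4.1** *Up to symmetry, a block that is not plain uses exactly the gaps $W(h),E(i),N(k),S(j)$, and its box satisfies*
$$i\le j,\qquad W^+(h)\le E^-(i),\qquad N^+(k)\le\tau\le S^-(j)\tag{1}$$
*for some $\tau\in\{i,\;N^+(i),\;S^-(i)\}$.*

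The three candidates for $\tau$ depend only on $i$. This will let the algorithm treat $k$ and $j$ separately. The proof needs our second exchange argument.

**Lemma 4.2** *Let $p<q$ be consecutive cities on a ray, and let the ports of the gap between them carry the chords $[p,a]$ and $[q,b]$. Then $a>p$ or $b>p$.*

*Proof.* Suppose that $a,b\le p$. Let the run ending in $p$ start at $o\le p$, and let $[v,o]$ be the edge at the inner port of $o$. The city $v$ lies on another ray. Also $v\ne a$, as otherwise $T$ would close without visiting $q$.

Move the run into the edge $[b,q]$. That is, replace $[v,o],[p,a],[b,q]$ by $[v,a],[b,o],[p,q]$. The new edges have total length at most
$$(r_v+r_a)+\sqrt2\,r_p+(r_q-r_p).$$
The old edges satisfy
$$d(v,o)\ge r_v,\qquad d(p,a)\ge r_a+(\sqrt2-1)r_p,\qquad d(b,q)>r_q,$$
where the middle inequality is Lemma 2.1 for the pairs $0\le r_p$ and $r_a\le r_p$. So the new tour is shorter, a contradiction. □

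*Proof of Theorem 4.1.* As the block is not plain, it uses two horizontal gaps, one on each ray. Their intervals of levels both meet $[h,i]$. They are disjoint, because three pairwise intersecting intervals have a common point. Name the rays so that the lower interval belongs to $W$. Then the gaps are $W(h)$ and $E(i)$, and $W^+(h)\le E^-(i)$. In the same way, the vertical gaps are $N(k)$ and $S(j)$, with $N^+(k)\le S^-(j)$. Exchanging the axes if necessary, we have $i\le j$.

Put $p=N^-(k)$ and $q=N^+(k)$. We claim that $p\le i$. Otherwise both $p$ and $q$ are cities, and the unbridged gap $N(k)$ carries chords $[p,a]$ and $[q,b]$. Its ports precede those of $S(j)$, so neither chord lies in a later block. Their horizontal ports therefore have level at most $i$. Hence $a,b\le i+1\le p$, contrary to Lemma 4.2.

If $q>i$, the claim gives $q=N^+(i)$, and we take this as $\tau$. If $S^-(j)\le i$, then $S^-(j)=S^-(i)$ because $i\le j$, and we take this as $\tau$. Otherwise $\tau=i$ works. □

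## 5 The dynamic programming algorithm

We sweep outwards, with one level for each axis. The *window* at *position* $(i,j)\in\{0,\dots,n\}^2$ consists of the gaps $E(i),W(i),N(j),S(j)$. Every other gap lies either behind or ahead of the window on its ray.

A *partial tour at $(i,j)$* is a matching of ports such that

- all ports behind the window are matched, and all ports ahead of it are free;
- the corresponding edges between cities form disjoint paths or a complete tour.

The paths, including isolated cities, pair up the free ports. Only twelve ports matter here, three on each ray $R$: the ports of its current gap $R(t)$, and the outer port of $R^+(t)$. All other free ports belong to isolated cities beyond $R^+(t)$. The *pattern* of the partial tour is the set of pairs among these at most twelve ports. We name each port by its ray and its role, so that there are only $O(1)$ patterns.

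We define a network whose nodes are the triples $(i,j,\pi)$ of a position and a pattern. There are three kinds of arcs. The length of an arc is the total length of the edges that it adds.

- **Step.** Increase $i$ or $j$ by one, provided that no free port falls behind the window.
- **Join.** Match two free ports of the window. If they form a pair of $\pi$, this is allowed only when it is the sole pair of $\pi$, so that the tour is completed.
- **Jump.** Move from $(h,k)$ to $(i,j)$, where up to symmetry (1) holds for one of the three values of $\tau$. Bridge all gaps strictly between the old and the new window. Add any matching of free ports in which each edge joins $N(k)$ to $E(i)$, or $W(h)$ to $S(j)$. The jump is allowed if it closes no cycle and leaves no free port in the old window.

By (1), both horizontal rays have a city in $(h,i]$, and both vertical rays have a city in $(k,j]$. So a jump changes the gap on every ray. On a horizontal ray $R$, its bridges just move a free path end from the outer port of $R^+(h)$ to the outer port of $R^-(i)$, which may be the same port. The vertical rays behave in the same way.

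For each kind of arc, the old pattern thus suffices to decide whether the move is allowed and to find the new pattern. The *source* is the node of the empty matching at $(0,0)$, and the *sink* is $(n,n,\emptyset)$. Every source–sink path builds a tour of the same length. Theorem 1.1 therefore follows from the next two lemmas.

**Lemma 5.1** *Some source–sink path builds $T$.*

*Proof.* We move monotonically from $(0,0)$ to $(n,n)$, crossing the boxes in order, each from $(h,k)$ to $(i,j)$. Outside the boxes we use steps. We join each edge of $T$ as soon as both of its ports are in the window.

Consider a plain block, and say that its horizontal gaps all occupy $t\in[h,i]$. We use steps along
$$(h,k)\to(t,k)\to(t,j)\to(i,j).$$
Every chord of the block appears in the window during the middle leg.

For any other block we jump, as Theorem 4.1 permits. Its chords between $W$ and $N$ appear in the window at $(h,k)$, and those between $E$ and $S$ appear at $(i,j)$. We let the jump add its remaining chords. A skipped gap is not used by this block. It is not used by another block either, since its levels lie strictly between $h$ and $i$, or strictly between $k$ and $j$. As it is not an innermost gap, it is bridged in $T$. So the jump adds only edges of $T$.

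In this way all chords are added. So are all bridges of $T$, since each gap either appears in the window or is skipped. Edges through the origin are added at $(0,0)$. Thus every port gets matched, and none is still free when it falls behind the window. No cycle arises before $T$ is complete. A jump does not complete $T$, since it leaves the outer port of $W^-(i)$ free. Hence all the moves are allowed. □

**Lemma 5.2** *A shortest source–sink path can be found in $O(n^2)$ time.*

*Proof.* Tabulate the functions $R^\pm$. We compute distances from the source in phases $m=0,\dots,n$, where phase $m$ treats the nodes with $\min(i,j)=m$. Within a phase, nodes are taken by increasing $i+j$ and then by decreasing size of $\pi$. This is a topological order, and each jump ends in a later phase than it starts. There are $O(n^2)$ nodes, steps and joins, so only the jumps need attention.

Divide the jumps into $O(1)$ classes by fixing the symmetry, the formula $\tau(i)$, the old pattern $\pi$, and the added matching, with ports named by their roles. By the description of the bridges above, the class and $(i,j)$ determine whether a jump satisfying (1) is allowed, and at which node it ends.

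Fix a class. Let $D(h,k)$ be the distance from the source to $(h,k,\pi)$, or $\infty$ if this node is absent or unreachable. The length of a jump has three parts.

- The bridges contribute $r_{R^-(i)}-r_{R^+(h)}$ on each horizontal ray, and $r_{R^-(j)}-r_{R^+(k)}$ on each vertical ray.
- Each edge between $E(i)$ and $N(k)$ contributes $\sqrt{r_{E^\pm(i)}^2+r_{N^\pm(k)}^2}$, with both signs fixed by the class.
- Each edge between $S(j)$ and $W(h)$ contributes the analogous term in $j$ and $h$.

Set $r_0=0$ and $r_{n+1}=r_n$, so that these expressions are defined for all indices. The functions $R^\pm$ are nondecreasing. By Lemma 2.1, the length therefore has the form $A(i,k)+B(j,h)$, where $A$ and $B$ are Monge matrices with entries computable in constant time.

For a position with $i\le j$ and $\tau(i)\le S^-(j)$, the shortest path arriving by a jump of this class has length $J(i,j)$, where
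$$U(h,i)=\min\{D(h,k)+A(i,k)\;:\;N^+(k)\le\tau(i)\},$$
$$J(i,j)=\min\{U(h,i)+B(j,h)\;:\;W^+(h)\le E^-(i)\}.$$
In the first minimum, $k$ ranges over an initial segment that grows with $i$. In the second, $h$ ranges over an initial segment that is independent of $j$ and contains only values $h<i$.

At the end of phase $h$, all values $D(h,\cdot)$ are known, and Lemma 2.2 gives all $U(h,\cdot)$ in $O(n)$ time. At the start of phase $i$, all $U(h,i)$ with $h<i$ are known, and Lemma 2.2 gives all $J(i,\cdot)$ in $O(n)$ time. This covers every jump of the class into phase $i$.

Each phase thus takes $O(n)$ time. Storing the minimizers lets us recover a shortest path, and with it an optimal tour. □
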